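\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[round]{natbib}

\DeclareMathOperator{\ent}{Ent}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\crps}{CRPS}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{P}_{\rm unif}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The price of CRPS validation in nearest neighbour\\ distributional regression with reject option}
\author{Claude}
\date{Autonomous unpublished manuscript}

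\begin{document}
\maketitle

\begin{abstract}
A probabilistic forecaster with a fixed budget of abstentions should abstain where the entropy of the Continuous Ranked Probability Score (CRPS) is largest. For conditional laws that are $h$-H\"older in Wasserstein distance on $\R^d$, $d\ge2$, Dombry and Zaoui proved that the nearest neighbour plug-in rule has excess risk $O(n^{-h/(2h+d)})$, given enough unlabeled data and a number of neighbours that depends on $h$. In practice this number is selected by CRPS validation. We show that the guarantee does not survive this step. For bounded responses and enough unlabeled data, the worst-case excess risk of the validated rule is of exact order $n^{-h/(2h+2d)}$, as if the dimension were doubled. A polynomial loss already occurs for one explicit distribution. For bounded responses and uniform covariates, we then ask how much another validation score can recover. The energy score of index $\beta\in(0,2)$ gives the exact order $n^{-h/(2h+2d/\beta)}$. Every kernel score, even one depending on $n$ and $h$, loses at least a power of $\log n$, and an explicit kernel score loses at most a larger power of $\log n$. Validating the error on the accepted points restores the original rate.
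\end{abstract}

\section{Introduction}

Distributional regression predicts the whole law of a response $Y$ given covariates $X$. Such forecasts are compared through proper scoring rules \citep{GR07}, most often the CRPS. Minimax rates are known for the CRPS \citep{Pic23}, for the Wasserstein distance \citep{DMP23}, and for energy and Fourier scores \citep{KTG26}. In these results, regularity in the covariates is measured in the metric that also defines the loss.

When errors are costly, the forecaster may be allowed to abstain \citep{Chow70}. The version with a prescribed rejection rate was studied by \citet{DH20} in classification and by \citet{ZDH20} in regression. \citet{DZ25} extended it to distributional regression. They showed that the optimal rule thresholds the CRPS entropy, and proposed to estimate the conditional law, compute its entropy, and calibrate the threshold on unlabeled data. With $k$ nearest neighbours, $d\ge 2$, enough unlabeled data, and conditional laws that are $h$-H\"older in Wasserstein distance and have bounded dispersion, they obtained the rate
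\[
\rho_n=n^{-h/(2h+d)}\qquad\text{for}\quad k\asymp n^{2h/(2h+d)}.
\]
Their experiments select $k$ from the data, by the method of \citet{DZ24}, which minimizes the CRPS on a validation sample. That method satisfies an oracle inequality for the CRPS, and the risk with reject option is itself built on the CRPS. One would therefore expect the rate $\rho_n$ to extend to the selected $k$. We prove that it does not, and we quantify what can be saved by changing the score.

It is well known that smoothing tuned for one loss may be unsuitable for another. See \citet{Hall87} for likelihood cross-validation, and \citet{Fri97}, \citet{HK05} and \citet{CDH13} for classification. We are not aware of an earlier lower bound for a validated predictor with reject option, or of a bound of this kind that holds for all kernel scores.

\medskip\noindent\textbf{Contributions.} We consider responses in $[0,1]$ and hold-out selection of $k$. The rates below are stated for a large enough unlabeled sample.
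\begin{enumerate}
\item The worst-case excess risk after CRPS validation is of exact order $n^{-h/(2h+2d)}$. For uniform covariates, the energy score of index $\beta\in(0,2)$ gives the exact order $n^{-h/(2h+2d/\beta)}$. In this worst-case sense, every $\beta\in(1,2)$ tunes the rule better than the CRPS, by which the rule is judged.
\item No kernel score attains $\rho_n$. For uniform covariates, the best one loses a factor between $(\log n)^{2hd/(2h+d)^2}$ and $(\log n)^{d/(2h+d)}$, up to constants.
\item We give an elementary distribution, independent of $n$, on which CRPS validation is polynomially slower than $\rho_n$.
\end{enumerate}
A standard argument also shows that validating the error on the accepted points attains $\rho_n$. The losses above are thus due to the criterion, and are not a cost of adaptation to $h$.

\medskip\noindent\textbf{Outline of the paper.} Section~\ref{sec:frame} describes the model and the selection rules. Section~\ref{sec:main} states the worst-case bounds, and Section~\ref{sec:ex} gives the example. All proofs are in the supplementary material.

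\medskip\noindent\textbf{Notations.} For a finite signed measure $\nu$ on $[0,1]$, we write $\nu(y)=\nu([0,y])$ and $\|\nu\|_W=\int_0^1|\nu(y)|\,dy$. The Wasserstein distance is $W_1(F,G)=\|F-G\|_W$. The characteristic function of $F$ is $\chi_F$, the Dirac mass at $y$ is $\delta_y$, and the first coordinate of $x$ is $x^1$. The constants $c,C>0$ may change from line to line. They may depend on fixed parameters such as $d,h,L,\varepsilon,\beta$, but not on the sample sizes.

\section{General framework}\label{sec:frame}

\subsection{The reject option with fixed rejection rate}

Let $(X,Y)$ take values in $[0,1]^d\times[0,1]$. Let $\mu$ be the law of $X$ and $F^*_x$ the law of $Y$ given $X=x$. The score $\crps(F,y)=\int(F(z)-\one_{\{y\le z\}})^2dz$ has mean $\ent(G)+\Div(F,G)$ when $y$ is drawn from $G$, where
\[
\ent(G)=\int G(y)(1-G(y))\,dy,\qquad \Div(F,G)=\int (F(y)-G(y))^2dy.
\]
Both $|\ent(F)-\ent(G)|$ and $\Div(F,G)$ are at most $W_1(F,G)$. Put $e(x)=\ent(F^*_x)$, and fix $h\in(0,1]$, $L>0$ and $\varepsilon\in(0,1)$.

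\begin{assumption}\label{as:cont}
The law of $e(X)$ has no atom.
\end{assumption}
\begin{assumption}\label{as:hol}
$W_1(F^*_x,F^*_{x'})\le L\|x-x'\|^h$ for all $x,x'\in[0,1]^d$.
\end{assumption}

Let $\cP$ be the class of laws satisfying both assumptions, and $\cU$ the subclass where $X$ is uniform. These laws satisfy all the hypotheses of \citet{DZ25}, with their dispersion constant $M=1/2$.

Let $\lambda$ be the lower $(1-\varepsilon)$-quantile of $e(X)$. A predictor $\Gamma$ issues a forecast $F_x$ with some probability $a(x)$ and abstains otherwise. Its rejection rate is $r(\Gamma)=1-\int a\,d\mu$ and its risk is $\E[\crps(F_X,Y)a(X)]+\lambda r(\Gamma)$. The optimal predictor issues $F_x^*$ exactly when $e(x)\le\lambda$. The excess risk of $\Gamma$ over this predictor is \citep[Proposition~4]{DZ25}
\begin{equation}\label{eq:excess}
\cE(\Gamma)=\int\Big[\Div(F_x,F_x^*)\,a+(e-\lambda)_+\,a+(\lambda-e)_+\,(1-a)\Big]d\mu .
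\end{equation}

\subsection{The plug-in predictor}

We observe three independent samples: training data $(X_i,Y_i)_{i\le n}$, validation data $(X_i',Y_i')_{i\le n}$, and $N$ unlabeled covariates. Let $\hat F_{k,x}$ be the empirical law of the responses of the $k$ training points nearest to $x$, with ties broken by index, and let $\hat e_k(x)=\ent(\hat F_{k,x})$. With $\zeta$ uniform on $[0,1/n]$, define
\[
a_{k,t}(x)=\PP_\zeta\big(\hat e_k(x)+\zeta<t\big),\qquad t\in[0,2].
\]
The plug-in predictor $\hat\Gamma_k$ of \citet{DZ25} issues $\hat F_{k,x}$ with probability $a_{k,\hat t_k}(x)$. Here $\hat t_k$ is the order statistic of rank $\lfloor N(1-\varepsilon)\rfloor+1$ of the values $\hat e_k+\zeta$ on the unlabeled sample, computed with independent copies of $\zeta$.

\subsection{Selection by a kernel score}

Let $\varphi$ be a bounded, measurable, nonconstant map from $[0,1]$ to a separable real Hilbert space, and write $\varphi(\nu)=\int\varphi\,d\nu$. The associated kernel score and selected number of neighbours are
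\[
S_\varphi(F,y)=\|\varphi(F)-\varphi(y)\|^2,\qquad
\hat k_\varphi=\min\argmin_{1\le k\le n}\ \sum_{i=1}^nS_\varphi(\hat F_{k,X'_i},Y'_i).
\]
Rescaling $\varphi$ does not change $\hat k_\varphi$, so we normalize $\sup_{y,y'}\|\varphi(y)-\varphi(y')\|=1$. This family includes the threshold-weighted CRPS, Gaussian kernel scores and the squared error of the mean.

For a weight $m\ge0$ on $\R$, the map $\varphi(y)=(\xi\mapsto e^{i\xi y}-1)$ into $L^2(m(\xi)d\xi)$ satisfies
\begin{equation}\label{eq:spectral}
\|\varphi(F)-\varphi(G)\|^2=\int|\chi_F-\chi_G|^2\,m\,d\xi .
\end{equation}
The energy score of index $\beta\in(0,2)$ corresponds to $m(\xi)\propto|\xi|^{-1-\beta}$, for which $\|\varphi(y)-\varphi(y')\|^2=|y-y'|^\beta$ \citep{GR07}. We then write $\hat k_\beta$. The case $\beta=1$ is the CRPS, so $\hat k_1$ is the selection rule of \citet{DZ24}. We do not refit after selection.

\section{Statistical guarantees and their limits}\label{sec:main}

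\subsection{Exact rates for the CRPS and the energy scores}

\begin{theorem}\label{thm:energy}
Let $\beta\in(0,2)$. For all large enough $n$ and all $N\ge1$,
\[
c\,n^{-\frac{h}{2h+2d/\beta}}\ \le\ \sup_{P\in\cU}\E\big[\cE(\hat\Gamma_{\hat k_\beta})\big]\ \le\ C\Big(n^{-\frac{h}{2h+2d/\beta}}+N^{-1/2}\Big).
\]
If $\beta h\le d$, the upper bound holds over all of $\cP$.
\end{theorem}

The condition $\beta h\le d$ always holds for the CRPS, which gives the following result.

\begin{cor}
If $N\ge n^{h/(h+d)}$, then $\sup_{P\in\cP}\E[\cE(\hat\Gamma_{\hat k_1})]\asymp n^{-h/(2h+2d)}$.
\end{cor}

The mechanism is undersmoothing. Shifting an atom by $s$ creates a CRPS divergence of order $s$, not $s^2$. Validation may therefore balance $(k/n)^{h/d}$ against $1/k$ and select $k$ of order $n^{h/(h+d)}$. The estimated entropy then has noise of order $k^{-1/2}$. This noise enters \eqref{eq:excess} linearly, although it costs only $1/k$ in the validation criterion.

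\subsection{Arbitrary kernel scores}

The exponent in Theorem~\ref{thm:energy} tends to that of $\rho_n$ as $\beta\to2$. The limit cannot be attained, even by a kernel that depends on $n$ and on the class and is not translation invariant.

\begin{theorem}\label{thm:kernel}
Let $\alpha=2hd/(2h+d)^2$. For all large enough $n$ and all $N\ge1$, the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item With the infimum taken over all kernel scores,
\[
\inf_\varphi\ \sup_{P\in\cU}\E\big[\cE(\hat\Gamma_{\hat k_\varphi})\big]\ \ge\ c\,\rho_n(\log n)^{\alpha}.
\]
\item The kernel score $\varphi_n$ with weight proportional to
\[
m_n(\xi)=\frac{\one_{\{|\xi|\le n\}}}{(1+|\xi|)^2\,(1+|\xi|/\log n)}
\]
satisfies
\[
\sup_{P\in\cU}\E\big[\cE(\hat\Gamma_{\hat k_{\varphi_n}})\big]\le C\Big(\rho_n(\log n)^{d/(2h+d)}+N^{-1/2}\Big).
\]
If $2h\le d$, this bound holds over all of $\cP$.
\end{enumerate}
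\end{theorem}

The score in (ii) does not depend on $h$, $L$, $d$ or $\varepsilon$. The proof of (i) is a dichotomy. If $\varphi$ is rough, a moving atom forces undersmoothing, as above. If $\varphi$ is smooth, we spread a little of an atom into Cauchy-like tails. At a suitable location, the score is less sensitive to this change than the entropy is, and validation oversmooths it. The underlying estimate is the $L^2$-boundedness of a truncated Hilbert transform whose kernel has logarithmic $L^1$ norm. The same phenomenon gives the logarithmic bound on triangular truncation of \citet{KP70}, from which we take the idea.

\begin{remark}
The lower bounds are proved for all thresholds $t$ simultaneously. More unlabeled data, or a different calibration of the threshold, cannot remove them.
\end{remark}

\subsection{Validation on the accepted points}

The difficulty disappears when the criterion takes the rejection into account.

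\begin{proposition}\label{prop:fix}
Let $\tilde k$ minimize $\sum_{i=1}^n\crps(\hat F_{k,X_i'},Y_i')\,a_{k,\hat t_k}(X_i')$ over $1\le k\le n$. For all $d\ge1$, $n\ge2$ and $N\ge1$,
\[
\sup_{P\in\cP}\E\big[\cE(\hat\Gamma_{\tilde k})\big]\le C\Big(\rho_n+\sqrt{(\log n)/N}\Big).
\]
\end{proposition}

Unlike $\hat k_\varphi$, the index $\tilde k$ must be recomputed for each rejection rate.

\section{An explicit example}\label{sec:ex}

The laws used for the lower bounds of Section~\ref{sec:main} depend on $n$. A polynomial loss also occurs for a fixed law. Let $\ell\ge3$ be odd, let $X$ be uniform on $[0,1]^d$, and set
\begin{equation}\label{eq:ex}
Y=\frac{X^1+B}{2},\qquad B\mid X=x\ \sim\ \mathrm{Bernoulli}(b(x)),\qquad b(x)=\frac14+\frac{(x^1-1+\varepsilon)^\ell}{8}.
\end{equation}
The entropy $e=b(1-b)/2$ is strictly increasing in $x^1$, and $\lambda=3/32$. This law belongs to $\cU$ with $h=1$ and $L=1/2+\ell/16$.

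\begin{theorem}\label{thm:ex}
Under \eqref{eq:ex}, for all large enough $n$ and all $N\ge1$,
\[
\E\big[\cE(\hat\Gamma_{\hat k_1})\big]\ge c\,n^{-\frac{1+1/\ell}{2d+2}}.
\]
\end{theorem}

This is polynomially larger than $\rho_n=n^{-1/(d+2)}$ whenever $\ell>1+2/d$. A cubic suffices for $d\ge2$, and a quintic for $d=1$.

\section{Conclusion and perspectives}

For nearest neighbours, tuning the forecast first and adding the reject option afterwards has a worst-case cost. The cost is polynomial for the CRPS and at least a power of $\log n$ for every kernel score. Our lower bounds hold a fortiori on larger classes with unbounded responses, but our upper bounds use boundedness. The two logarithmic exponents in Theorem~\ref{thm:kernel} do not match, and we leave the optimal one open. We have not treated proper scores outside the kernel family, random forests, or classes with uniformly bounded conditional densities.

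\begin{thebibliography}{99}\small
\bibitem[Biau and Devroye(2015)]{BD15} Biau, G. and Devroye, L. (2015). \emph{Lectures on the Nearest Neighbor Method}. Springer.
\bibitem[Carroll et~al.(2013)]{CDH13} Carroll, R.~J., Delaigle, A. and Hall, P. (2013). Unexpected properties of bandwidth choice when smoothing discrete data for constructing a functional data classifier. \emph{Ann. Statist.}, 41.
\bibitem[Chow(1970)]{Chow70} Chow, C.~K. (1970). On optimum recognition error and reject tradeoff. \emph{IEEE Trans. Inform. Theory}, 16.
\bibitem[Colasanto et~al.(2026)]{CFFM26} Colasanto, F., Focardi, M., Fornasier, M. and Mattesini, F. (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.
\bibitem[Denis and Hebiri(2020)]{DH20} Denis, C. and Hebiri, M. (2020). Consistency of plug-in confidence sets for classification in semi-supervised learning. \emph{J. Nonparametr. Stat.}, 32.
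\bibitem[Dombry et~al.(2023)]{DMP23} Dombry, C., Modeste, T. and Pic, R. (2023). Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.
\bibitem[Dombry and Zaoui(2024)]{DZ24} Dombry, C. and Zaoui, A. (2024). Distributional regression: CRPS-error bounds for model fitting, model selection and convex aggregation. arXiv:2411.13974.
\bibitem[Dombry and Zaoui(2025)]{DZ25} Dombry, C. and Zaoui, A. (2025). Distributional regression with reject option. arXiv:2503.23782.
\bibitem[Friedman(1997)]{Fri97} Friedman, J.~H. (1997). On bias, variance, 0/1-loss, and the curse-of-dimensionality. \emph{Data Min. Knowl. Discov.}, 1.
\bibitem[Gneiting and Raftery(2007)]{GR07} Gneiting, T. and Raftery, A.~E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{J. Amer. Statist. Assoc.}, 102.
\bibitem[Gy\"orfi et~al.(2002)]{GKKW02} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
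\bibitem[Hall(1987)]{Hall87} Hall, P. (1987). On Kullback--Leibler loss and density estimation. \emph{Ann. Statist.}, 15.
\bibitem[Hall and Kang(2005)]{HK05} Hall, P. and Kang, K.-H. (2005). Bandwidth choice for nonparametric classification. \emph{Ann. Statist.}, 33.
\bibitem[Hoeffding(1963)]{Hoe63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58.
\bibitem[Kunkel et~al.(2026)]{KTG26} Kunkel, L., Trabs, M. and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.
\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{KP70} Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34.
\bibitem[Modeste and Dombry(2024)]{MD24} Modeste, T. and Dombry, C. (2024). Characterization of translation invariant MMD on $\R^d$ and connections with Wasserstein distances. \emph{J. Mach. Learn. Res.}, 25.
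\bibitem[Pic et~al.(2023)]{Pic23} Pic, R., Dombry, C., Naveau, P. and Taillardat, M. (2023). Distributional regression and its evaluation with the CRPS: bounds and convergence of the minimax risk. \emph{Int. J. Forecast.}, 39.
\bibitem[Zaoui et~al.(2020)]{ZDH20} Zaoui, A., Denis, C. and Hebiri, M. (2020). Regression with reject option and application to $k$NN. \emph{Adv. Neural Inf. Process. Syst.}, 33.
\end{thebibliography}

\newpage
\appendix
\section*{Supplementary material}

We call $(X_1,\dots,X_n)$ the design. We write $(X_{(i)},Y_{(i)})$ for the $i$-th neighbour of $x$, and $R_k(x)=\|X_{(k)}-x\|$. For a normalized $\varphi$, put
\[
A_k=\int\|\varphi(\hat F_{k,x})-\varphi(F^*_x)\|^2\mu(dx),\qquad
\omega(s)=\sup_{|y-y'|\le s}\|\varphi(y)-\varphi(y')\|.
\]
A $q$-cube is a cell of the regular partition of $[0,1]^d$ into $q^d$ cubes. We write w.h.p.\ for ``with probability tending to one''.

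\section{Technical lemmas}

Lemmas~\ref{lem:geo}--\ref{lem:conc} are variants of known facts. See, respectively, \citet[Chapter~2]{BD15}, \citet[Chapter~7]{GKKW02}, \citet[Theorem~1]{DZ25} and \citet[Section~5]{Hoe63}.

\begin{lemma}\label{lem:geo}
\textnormal{(a)} Let $x\in[0,1]^d$. The closed ball of centre $x$ and radius $r$ meets at most $C(1+rq)^d$ $q$-cubes. If $8\sqrt d/q\le r\le\sqrt d$, the open ball contains at least $c(rq)^d$ of them.

\textnormal{(b)} $\E[R_k(X)^u]\le C(k/n)^{u/d}$ for $0<u\le d$. If $X$ is uniform, this holds for every fixed $u>0$.
\end{lemma}
\begin{proof}
(a) The closed ball lies in a box of side $2r$. The open ball contains a box of side $r/(2\sqrt d)\ge4/q$ included in $[0,1]^d$.

(b) Among $n+1$ independent covariates, let $r_i$ be the distance from the $i$-th point to its $k$-th nearest neighbour. Consider the open balls of radii $r_i/2$ around these points. If several of them share a point and $r_i$ is the largest of their $r_j$, then their other centres are at distance less than $r_i$ from the $i$-th. So no point is covered more than $k$ times, and comparing volumes gives $\sum_ir_i^d\le Ck$. Exchangeability gives the case $u=d$, and Jensen's inequality gives $u<d$. For uniform $X$, Chernoff's bound gives $\PP(R_k(x)>r)\le e^{-cnr^d}$ when $nr^d\ge Ck$. Integrating this bound gives every moment.
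\end{proof}

\begin{lemma}\label{lem:oracle}
For every law on $[0,1]^d\times[0,1]$, every normalized $\varphi$, all $n\ge2$ and all $k\le n$,
\[
\E[A_{\hat k_\varphi}]\le\frac3k+\frac3k\sum_{i=1}^k\E\|\varphi(F^*_{X_{(i)}})-\varphi(F^*_X)\|^2+\frac{C\log n}{n},
\]
where the $X_{(i)}$ are the neighbours of $X$ and $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Given the training data, the variable $S_\varphi(\hat F_{k,X},Y)-S_\varphi(F^*_X,Y)$ is bounded by $1$ in absolute value, has mean $A_k$, and has second moment at most $4A_k$. By Bernstein's inequality, with probability at least $1-2/n$, its validation average is within $A_k/2+C(\log n)/n$ of $A_k$ for all $k$. Since $A_k\le 1$, we get $\E[A_{\hat k_\varphi}]\le3\E[A_k]+C(\log n)/n$. Conclude with the bias--variance decomposition given the design and Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:plug}
Under Assumption~\ref{as:cont}, if $\hat k$ depends only on the labeled samples, then
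\[
\E[\cE(\hat\Gamma_{\hat k})]\le\E\big[\Div(\hat F_{\hat k,X},F^*_X)+|\hat e_{\hat k}(X)-e(X)|\big]+n^{-1}+CN^{-1/2}.
\]
\end{lemma}
\begin{proof}
Condition on the labeled samples and put $V=\hat e_{\hat k}(X)+\zeta$. Choose $t$ such that $I=\one_{\{V<t\}}$ has mean $1-\varepsilon$, which is also the mean of $I^*=\one_{\{e(X)\le\lambda\}}$. Then $\E[V(I-I^*)]=\E[(V-t)(I-I^*)]\le0$, so
\[
\E[(e(X)-\lambda)(I-I^*)]=\E[e(X)(I-I^*)]\le\E|e(X)-V|.
\]
Replacing $t$ by $\hat t_{\hat k}$ changes the left side by at most $|r(\hat\Gamma_{\hat k})-\varepsilon|$. This is at most $1/N$ plus the Kolmogorov distance between the law of $V$ and its empirical version. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality bounds its mean by $CN^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $Z$ be a jointly measurable random field on $[0,1]^d$ with values in $[-1,1]$, and let $D\ge1$ be an integer. Suppose that, for each $x\in[0,1/D)^d$, the variables $Z(x+j/D)$, $j\in\{0,\dots,D-1\}^d$, are independent. Then, for $\eta>0$,
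\[
\PP\Big(\Big|\int(Z-\E Z)\,dx\Big|\ge\eta\Big)\le2e^{-D^d\eta^2/2}.
\]
\end{lemma}
\begin{proof}
The integral is the average over $x\in[0,1/D)^d$ of the centred lattice means. By Hoeffding's lemma, each of these has moment generating function at most $\exp(u^2/(2D^d))$ at $u$. By Jensen's inequality, so does their average. Apply Chernoff's bound.
\end{proof}

The next two lemmas compare the entropy with kernel distances.

\begin{lemma}\label{lem:fourier}
For probability measures $F,G$ on $[0,1]$,
\[
\Div(F,G)+|\ent(F)-\ent(G)|\le C\int\frac{|\chi_F(\xi)-\chi_G(\xi)|}{(1+|\xi|)^2}\,d\xi .
\]
\end{lemma}
\begin{proof}
On $[-1,1]$ we have $|z|=1-T(z)$, where $T(z)=(1-|z|)_+$ has Fourier transform $0\le\widehat T(\xi)\le C(1+|\xi|)^{-2}$. Insert this in the identities $\ent(F)=\frac12\iint|y-y'|\,dF\,dF$ and $\Div(F,G)=-\frac12\iint|y-y'|\,d(F-G)\,d(F-G)$. We obtain
\[
\ent(F)=\frac12-\frac1{4\pi}\int|\chi_F|^2\,\widehat T\,d\xi,\qquad
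\Div(F,G)=\frac1{4\pi}\int|\chi_F-\chi_G|^2\,\widehat T\,d\xi.
\]
The claim follows since $|\chi_F|,|\chi_G|\le1$.
\end{proof}

\begin{lemma}\label{lem:cauchy}
For $0<s<1/16$ and $y\in[1/4,3/4]$, define the signed measure
\[
\Pi_y=\int_{\sqrt s\le|z|\le1/4}(\delta_{y+z}-\delta_y)\,\frac{dz}{z^2}.
\]
Its negative part is an atom at $y$ of mass at most $2/\sqrt s$. It gives a nonnegative integral to every convex function, and
\[
\|\Pi_y\|_W=\int|y'-y|\,\Pi_y(dy')=\Lambda,\qquad\text{where }\Lambda=\log\frac1{16s}.
\]
Moreover, for every $\varphi$ there is $y\in[1/4,3/4]$ with $\|\varphi(\Pi_y)\|\le C\omega(s)/s$, where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
The first assertions follow from the symmetry $z\mapsto-z$ and direct integration.

For the last one, let $f$ be the piecewise linear interpolant of $\varphi$ on the grid of mesh $1/\lceil1/s\rceil$, extended by constants outside $[0,1]$. Then $\|f'\|\le2\omega(s)/s$, and $\|f-\varphi\|\le\omega(s)$ on $[0,1]$. Hence $\|f(\Pi_y)-\varphi(\Pi_y)\|\le4\omega(s)/\sqrt s$.

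As a function of $y\in\R$, $f(\Pi_y)$ is obtained from $f'$ by a Fourier multiplier of modulus
\[
\Big|\int_{\sqrt s\le|z|\le1/4}\frac{e^{i\xi z}-1}{i\xi}\,\frac{dz}{z^2}\Big|
\le\frac1{|\xi|}\int_\R\frac{1-\cos\xi z}{z^2}\,dz=\pi .
\]
The range of $f$ is finite dimensional, and Plancherel's theorem gives $\int\|f(\Pi_y)\|^2dy\le\pi^2(2\omega(s)/s)^2$. Some $y\in[1/4,3/4]$ therefore has the required property.
\end{proof}

\section{Proof of Section~\ref{sec:main}}

\subsection{Upper bounds}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:energy}]
Let $(U,U')$ be an optimal coupling of $F$ and $G$. By Jensen's inequality,
\[
\|\varphi(F)-\varphi(G)\|\le\E|U-U'|^{\beta/2}\le W_1(F,G)^{\beta/2}.
\]
This comparison is known; see \citet{CFFM26} and, for related bounds, \citet{MD24}. Lemma~\ref{lem:oracle} and Lemma~\ref{lem:geo}(b), with $u=\beta h$, give
\begin{equation}\label{eq:Abeta}
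\E[A_{\hat k_\beta}]\le C\min_k\Big(\frac1k+\Big(\frac kn\Big)^{\beta h/d}\Big)+\frac{C\log n}n\le Cn^{-\beta h/(\beta h+d)}.
\end{equation}
Since $\beta<2$, the integral $\int(1+|\xi|)^{-4}|\xi|^{1+\beta}d\xi$ is finite. By Cauchy--Schwarz and \eqref{eq:spectral}, the right side in Lemma~\ref{lem:fourier} is at most $C\|\varphi(F)-\varphi(G)\|$. Lemma~\ref{lem:plug} then bounds the expected excess risk by $C(\E[A_{\hat k_\beta}]^{1/2}+n^{-1}+N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(ii)]
For $n\ge3$, the map with weight $m_n$ has diameter between two positive absolute constants, so normalization only affects constants. Direct integration gives
\[
\int\xi^2m_n\,d\xi\le C\log^2n,\qquad\int_{-n}^n\frac{d\xi}{(1+|\xi|)^4\,m_n(\xi)}\le C.
\]
By the first bound, $\varphi_n$ is $C\log n$-Lipschitz, so $\|\varphi_n(F)-\varphi_n(G)\|\le C(\log n)W_1(F,G)$. Lemma~\ref{lem:oracle} and Lemma~\ref{lem:geo}(b), with $u=2h$, give
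\[
\E[A_{\hat k_{\varphi_n}}]\le C\min_k\Big(\frac1k+\Big(\frac kn\Big)^{2h/d}\log^2n\Big)+\frac{C\log n}{n}\le C\rho_n^2(\log n)^{2d/(2h+d)}.
\]
By the second bound and Cauchy--Schwarz, the right side in Lemma~\ref{lem:fourier} is at most $C\|\varphi_n(F)-\varphi_n(G)\|+C/n$. Apply Lemma~\ref{lem:plug}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fix}]
The risk of $\hat\Gamma_k$ is $L_k+\lambda r(\hat\Gamma_k)$, where $L_k$ is the mean of the averaged criterion $\hat L_k$ given the training and unlabeled data. Hence
\[
\cE(\hat\Gamma_{\tilde k})\le\min_k\cE(\hat\Gamma_k)+2\max_k|\hat L_k-L_k|+2\max_k|r(\hat\Gamma_k)-\varepsilon|.
\]
By the Hoeffding and DKW inequalities and a union bound, the two maxima have means at most $C\sqrt{(\log n)/n}\le C\rho_n$ and $C\sqrt{(\log n)/N}$. Separating bias and variance in $\hat F_{k,x}(y)$ and integrating over $y$ gives, as in \citet{DMP23},
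\[
\E[W_1(\hat F_{k,X},F^*_X)]\le L\,\E[R_k(X)^h]+k^{-1/2}.
\]
For $k\asymp\rho_n^{-2}$ this is at most $C\rho_n$, by Lemma~\ref{lem:geo}(b). Apply Lemma~\ref{lem:plug} to this $k$.
\end{proof}

\subsection{A general construction}

We perturb a base law $H$ in two directions. The first, $\nu$, barely affects the entropy but controls the selected $k$. The second, $\Delta$, barely affects the validation score but determines where one should reject.

In the next statement, $n$ tends to infinity along any sequence. All objects, including $N$ and the normalized map $\varphi$, may depend on $n$, except for the constant $c_0>0$.

\begin{proposition}\label{prop:device}
Let $H$ be a probability measure on $[0,1]$, let $\nu,\Delta$ be signed measures on $[0,1]$ of total mass zero, let $\gamma\ge1/n$, and let $p,q$ be integers. Put $K=n/q^d$, $K'=n/p^d$ and $v=\|\varphi(\nu)\|$. Assume that:
\begin{enumerate}[label=\textnormal{(C\arabic*)}]
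\item $p,q,K,K'\ge n^{c_0}$, and $H+w\nu+g\Delta$ is a probability measure for all $w\in[0,1]$, $g\in[-1,1]$;
\item $\|\nu\|_W\,q^h\to0$, $\|\nu\|_W=o(\gamma)$ and $v^2K\to\infty$;
\item $\|\Delta\|_W\le\gamma$, $\gamma p^h\to0$, $\sup_y|\Delta(y)|\to0$, $K\|\varphi(\Delta)\|^2\le1$, and
\[
\theta:=\int_0^1\Delta(y)(1-2H(y))\,dy\ge c_0\gamma .
\]
\end{enumerate}
Assume also one of the following two conditions:
\begin{enumerate}
\item[\textnormal{(U)}] $\Delta=\gamma(\delta_1-\delta_0)$, $K\gamma^2\to0$, and the laws in \textnormal{(C1)} give mass at least $c_0$ to each of $0$ and $1$;
\item[\textnormal{(O)}] $v^2K'\to0$, and the laws in \textnormal{(C1)} give mass at least $c_0$ to each of two points $y_0,y_1$ with $\|\varphi(y_0)-\varphi(y_1)\|\ge1/2$.
\end{enumerate}
Then $\sup_{P\in\cU}\E[\cE(\hat\Gamma_{\hat k_\varphi})]\ge c\gamma$ for all large enough $n$.
\end{proposition}

\begin{proof}
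Write $\hat k=\hat k_\varphi$. Let $w_0:\R\to[0,1]$ be $1$-periodic and $4$-Lipschitz, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,3/4]$. Fix a nonzero Lipschitz function $\psi:[0,1]^d\to[-1,1]$ that vanishes on the boundary, has integral zero, and has support of measure less than $\min(\varepsilon,1-\varepsilon)$. Attach a sign $\sigma_j$ to each $p$-cube $Q_j=(j+[0,1)^d)/p$. Let $X$ be uniform, and define
\[
w(x)=w_0(qx^1),\qquad g(x)=\sigma_j\psi(px-j)\ \text{ on }Q_j,\qquad F_x=H+w(x)\nu+g(x)\Delta .
\]
We take the signs independent and uniform, and draw the data from this model. Steps 2--5 show that
\begin{equation}\label{eq:blind}
\sup_{t\in[0,2]}\Big|\int g\,a_{\hat k,t}\,dx\Big|\longrightarrow0\quad\text{in probability.}
\end{equation}

\medskip\noindent\textbf{Step 1: \eqref{eq:blind} implies the result.}
By \eqref{eq:blind}, for large $n$ there is a sign vector for which the supremum is at most $\frac14\int|\psi|$ with probability at least $3/4$. Fix such a vector. We have
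\[
W_1(F_x,F_{x'})\le C\big(\|\nu\|_Wq^h+\gamma p^h\big)\|x-x'\|^h=o(1)\,\|x-x'\|^h .
\]
Also $\ent(H+g\Delta)=\ent(H)+\theta g-g^2\int\Delta(y)^2dy$, and $\int\Delta(y)^2dy\le\gamma\sup_y|\Delta(y)|=o(\gamma)$. Adding $w\nu$ changes the entropy by at most $\|\nu\|_W=o(\gamma)$.

To enforce Assumption~\ref{as:cont}, let $F^*_x=(1-\eta(x))F_x+\eta(x)U$, where $U$ is the uniform law and $\eta(x)=\eta_1+\eta_2x^1$. The entropy $e(x)$ is a quadratic polynomial in $\eta(x)$. Its leading coefficient $-\Div(F_x,U)$ is nonzero, because $F_x$ has an atom. If $(\eta_1,\eta_2)$ is uniform on $[0,n^{-2}]^2$ and $x,x'$ have different first coordinates, then $(\eta(x),\eta(x'))$ has a density, so $e(x)\ne e(x')$ almost surely. By Fubini's theorem, we can fix $(\eta_1,\eta_2)$ such that $e(X)$ has no atom.

The resulting law is in $\cU$ for large $n$, and the law of the data has changed by at most $4/n$ in total variation. Uniformly in $x$, $e(x)=\ent(H)+\theta g(x)+o(\gamma)$. The choice of the support of $\psi$ then gives $\lambda=\ent(H)+o(\gamma)$. By \eqref{eq:excess}, with $a=a_{\hat k,\hat t_{\hat k}}$,
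\[
\cE(\hat\Gamma_{\hat k})\ge\int(e-\lambda)a\,dx+\int(\lambda-e)_+dx
=\theta\Big(\int g\,a\,dx+\frac12\int|\psi|\Big)+o(\gamma).
\]
This is at least $c\gamma$ with probability at least $1/2$, as required. From now on the conditional laws are the $F_x$, and $A_k$ refers to them.

\medskip\noindent\textbf{Step 2: $\hat k\le C_1K$ w.h.p., for a constant $C_1\ge1$.}
For $i\le k$,
\[
\|\varphi(F_{X_{(i)}})-\varphi(F_x)\|^2\le2v^2\min(1,4qR_k(x))^2+8/K\le8v^2qR_k(x)+8/K .
\]
Take $k=\lceil\kappa K\rceil$ with $\kappa=(v^2K)^{-1/2}\to0$. Then $1/k\le\kappa v^2$ and $q\,\E[R_k(X)]\le C(k/K)^{1/d}\to0$. Moreover $(\log n)/n=o(1/K)$. Lemma~\ref{lem:oracle} gives, uniformly in the signs,
\begin{equation}\label{eq:small}
\E[A_{\hat k}]=o(v^2).
\end{equation}

By Chernoff's bound, w.h.p.\ every $q$-cube contains at most $2K$ design points, of which at least $K/8$ have $w=1$. On this event, Lemma~\ref{lem:geo}(a) gives $k\le CK(1+qR_k(x))^d$. So if $C_1$ is large and $k>C_1K$, then $R_k(x)\ge8\sqrt d/q$. The same lemma then shows that at least $cK(qR_k(x))^d\ge ck$ of the neighbours have $w=1$. At each $x$ with $w(x)=0$, it follows that
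\[
\|\varphi(\hat F_{k,x})-\varphi(F_x)\|\ge cv-2K^{-1/2}-V(x),\qquad
V(x)=\max_{K\le l\le n}\Big\|\frac1l\sum_{i=1}^l\big(\varphi(Y_{(i)})-\varphi(F_{X_{(i)}})\big)\Big\|.
\]
Given the design and the signs, the summands are independent and centred, with norm at most $1$. Doob's inequality on dyadic blocks gives
\[
\E[V(x)^2]\le\sum_{i\ge0}\frac{4\cdot2^{i+1}K}{(2^iK)^2}=\frac{16}K=o(v^2).
\]
The set $\{w=0\}$ has measure $1/4$. Taking $L^2$ norms on it shows that $\min_{k>C_1K}A_k\ge cv^2$ w.h.p. Together with \eqref{eq:small} and Markov's inequality, this proves the claim.

\medskip\noindent\textbf{Step 3: concentration.}
Let $\cG$ be the $\sigma$-field recording which $p$-cube contains each design point. W.h.p.\ each $p$-cube contains between $K'/2$ and $2K'$ points. We work on this $\cG$-measurable event. By Lemma~\ref{lem:geo}(a), $R_k(x)\le C(1/p+1/q)$ for all $x$ and all $k\le C_1K$.

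Call block $j$ the sign $\sigma_j$ together with the observations in $Q_j$. Given $\cG$, the blocks are independent. Let $Z(x)\in[-1,1]$ be a function of $(x,g(x),\hat F_{k,x})$, for some $k\le C_1K$. It depends only on the blocks within distance $C(1/p+1/q)$ of $x$. Lemma~\ref{lem:conc} therefore applies given $\cG$, with $D\ge cn^{c_0}$. For any family of polynomially many such fields, a union bound yields
\begin{equation}\label{eq:conc}
\max_Z\Big|\int\big(Z(x)-\E[Z(x)\mid\cG]\big)dx\Big|\longrightarrow0\quad\text{in probability.}
\end{equation}
Apply this to $Z=g\,a_{k,t}$, with $t$ in a grid of mesh $n^{-2}$, and note that $a_{k,t}$ is $n$-Lipschitz in $t$. To prove \eqref{eq:blind}, it now suffices to show that $\E[g(x)a_{k,t}(x)\mid\cG]\to0$ uniformly in $x$, in $t$, and in $k$ ranging over a deterministic subset of $[1,C_1K]$ that contains $\hat k$ w.h.p.

\medskip\noindent\textbf{Step 4: case (U), undersmoothing.}
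Let $x\in Q_j$ and $k\le C_1K$. Condition on the design and on all signs except $\sigma_j$. Flipping $\sigma_j$ moves mass at most $2\gamma$ between $0$ and $1$ in the law of each response. The two joint laws of $(Y_{(1)},\dots,Y_{(k)})$ thus have Kullback--Leibler divergence at most $8k\gamma^2/c_0$. By Pinsker's inequality,
\[
\big|\E[g(x)a_{k,t}(x)\mid\cG]\big|\le C\gamma\sqrt K\to0 .
\]

\medskip\noindent\textbf{Step 5: case (O), oversmoothing.}
By Lemma~\ref{lem:geo}(a), there is a constant $C_2$ such that the closed ball of radius $\sqrt d/p$ around any $x$ contains at most $C_2K'$ design points. Since $v^2K'\to0$ and $v^2K\to\infty$, we have $K'=o(K)$.

We first show that $\hat k>C_2K'$ w.h.p. Let $u$ be the unit vector in the direction of $\varphi(y_1)-\varphi(y_0)$, and put $T=k\langle\varphi(\hat F_{k,x})-\varphi(F_x),u\rangle$. Condition on the design and the signs. Then $T-\E T$ is a sum of $k$ independent centred variables, each bounded by $1$ and of variance at least $c_0^2/4$. Hence $\E T^2\ge\operatorname{Var}T\ge ck$, and
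\[
\E T^4\le8\big((\E T)^4+3(\operatorname{Var}T)^2+\operatorname{Var}T\big)\le C(\E T^2)^2 .
\]
By the Paley--Zygmund inequality, the event $\{\|\varphi(\hat F_{k,x})-\varphi(F_x)\|^2\ge c/k\}$ has conditional probability at least $c$. Apply \eqref{eq:conc} to the indicators of these events. We find that w.h.p.\ $A_k\ge c/K'$ for all $k\le C_2K'$. Since $v^2=o(1/K')$, \eqref{eq:small} excludes these values of $k$ w.h.p.

Now let $k>C_2K'$ and $x\in Q_j$. All design points of $Q_j$ are among the $k$ neighbours of $x$. Given $\cG$, the forecast $\hat F_{k,x}$ is therefore a function of the other blocks and of the responses in $Q_j$, without their covariates. Given $\cG$ and $\sigma_j$, these responses are independent with common law $p^d\int_{Q_j}F_{x'}\,dx'$. This law does not depend on $\sigma_j$, because $\int\psi=0$. So $a_{k,t}(x)$ is independent of $\sigma_j$ given $\cG$, and $\E[g(x)a_{k,t}(x)\mid\cG]=0$.
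\end{proof}

\begin{cor}\label{cor:under}
Let $\rho_n\le\gamma\le n^{-c_0}$, and let $q$ be an integer such that $q$ and $K=n/q^d$ are at least $n^{c_0}$. Suppose that, for some $s=s_n>0$,
\[
sq^h\to0,\qquad s=o(\gamma),\qquad K\omega(s)^2\to\infty,\qquad K\gamma^2\to0 .
\]
Then the conclusion of Proposition~\ref{prop:device} holds.
\end{cor}
\begin{proof}
Choose $z_0,z_1$ with $|z_0-z_1|\le s$ and $\|\varphi(z_0)-\varphi(z_1)\|\ge\omega(s)/2$. Take
\[
H=\tfrac34\delta_0+\tfrac18\delta_1+\tfrac18\delta_{z_0},\qquad
\nu=\tfrac18(\delta_{z_1}-\delta_{z_0}),\qquad
\Delta=\gamma(\delta_1-\delta_0),\qquad p=\lceil\gamma^{-1/(2h)}\rceil .
\]
Then $\|\nu\|_W\le s$, $v\ge\omega(s)/16$, $\|\varphi(\Delta)\|\le\gamma$ and $\gamma p^h\to0$. Also $\theta=\gamma(2\int_0^1H(y)\,dy-1)\ge\gamma/2$. So (C1)--(C3) and (U) hold for large $n$, after decreasing $c_0$.
\end{proof}

\subsection{Lower bounds}

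Let $M_n$ denote the supremum over $\cU$ of the expected excess risk. Below, we prescribe $K=n/q^d$ only up to asymptotic equivalence. An integer $q$ achieving this exists, since in each case $q\to\infty$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:energy}]
Put $s=n^{-h/(\beta h+d)}$, so that the claimed rate is $s^{\beta/2}=\omega(s)$. If the claim fails, then $\epsilon_n=M_n/s^{\beta/2}\to0$ along some sequence of pairs $(n,N)$ with $n\to\infty$. Set
\[
\tau=\min(\log n,\epsilon_n^{-1/2}),\qquad\gamma=s^{\beta/2}/\tau,\qquad K\sim\tau s^{-\beta}.
\]
Then $\tau\to\infty$ and $M_n=o(\gamma)$. On the other hand, $sq^h\sim\tau^{-h/d}$, $K\omega(s)^2\sim\tau$ and $K\gamma^2\sim1/\tau$. Since $\beta<2$, we also have $s=o(\gamma)$, and $\gamma\ge\rho_n$ for large $n$. Corollary~\ref{cor:under} gives $M_n\ge c\gamma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}(i)]
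Write $\rho=\rho_n$, and note that
\[
n\rho^{d/h}=\rho^{-2},\qquad \frac1\alpha=2+\frac{2h}d+\frac d{2h}.
\]
If the claim fails, then $\epsilon_n=M_n/(\rho(\log n)^\alpha)\to0$ along some sequence of triples $(n,N,\varphi)$ with $n\to\infty$. Set
\[
\tau=\min(\log\log n,\epsilon_n^{-1/4}),\qquad J=\tau^{-2}(\log n)^\alpha,\qquad
\gamma=J\rho,\qquad s=\rho\,J^{-2h/d}\,\tau^{-1-h/d}.
\]
Then $\tau\to\infty$, $J\to\infty$, $s=o(\gamma)$ and $M_n=o(\gamma)$. After passing to a subsequence, one of the following cases holds for all $n$. In both we prove $M_n\ge c\gamma$, which is a contradiction.

\medskip\noindent\textbf{Case 1: $\omega(s)\ge\tau\gamma$.}
Take $K\sim1/(\tau\gamma^2)$. Then $K\gamma^2\to0$, $K\omega(s)^2\to\infty$ and $sq^h=s(n/K)^{h/d}\sim1/\tau$. Corollary~\ref{cor:under} applies.

\medskip\noindent\textbf{Case 2: $\omega(s)<\tau\gamma$.}
Take
\[
p=\lceil(\tau\gamma)^{-1/h}\rceil,\qquad\text{so that}\quad K'\sim(\tau J)^{d/h}\rho^{-2},\qquad\text{and}\quad K\sim\tau^2K'.
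\]
Choose $y_0,y_1$ with $\|\varphi(y_0)-\varphi(y_1)\|\ge1/2$. Let $y_2$ be the point provided by Lemma~\ref{lem:cauchy}, where now $\Lambda\asymp\log n$. Define
\[
\Delta=\frac\gamma\Lambda\,\Pi_{y_2},\qquad
\nu=\frac{\delta_{y_1}-\delta_{y_0}}{\sqrt{\tau K'}},\qquad
H_0=\tfrac14\delta_{y_0}+\tfrac14\delta_{y_1}+\tfrac12\delta_{y_2},\qquad H=H_0+\Delta .
\]
We check the conditions of Proposition~\ref{prop:device}, in case (O).

Both $\gamma$ and $s$ equal $\rho$ up to logarithmic factors. So the negative part of $\Delta$, an atom at $y_2$, has mass at most $2\gamma/(\Lambda\sqrt s)\to0$. Hence $\sup_y|\Delta(y)|\to0$. For large $n$, it also follows that $H+w\nu+g\Delta=H_0+w\nu+(1+g)\Delta$ is a probability measure with mass at least $1/8$ at each of $y_0$ and $y_1$. The numbers $p,q,K,K'$ grow polynomially, so (C1) holds.

Next, $v^2\asymp1/(\tau K')$, so $v^2K\to\infty$ and $v^2K'\to0$. For large $n$ we have $\|\nu\|_W\le\rho=o(\gamma)$ and $q\le p$, whence $\|\nu\|_Wq^h\le\gamma p^h\sim1/\tau$. This gives (C2) and (O).

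It remains to check (C3). We have $\|\Delta\|_W=\gamma$. The function $y\mapsto\int|y-z|\,H_0(dz)$ has derivative $2H_0(y)-1$ almost everywhere. Integration by parts and Lemma~\ref{lem:cauchy} give
\[
\int_0^1\Delta(y)(1-2H_0(y))\,dy=\iint|y-z|\,\Delta(dy)\,H_0(dz)\ge\frac12\int|y-y_2|\,\Delta(dy)=\frac\gamma2 .
\]
Thus $\theta\ge\gamma/2-2\int\Delta(y)^2dy=\gamma/2-o(\gamma)$. Finally, by the choice of $y_2$ and the hypothesis of Case 2,
\[
\sqrt K\,\|\varphi(\Delta)\|\le C\,\tau\sqrt{K'}\cdot\frac{\gamma}{\log n}\cdot\frac{\tau\gamma}s
\le C\,\tau^{3+\frac hd+\frac d{2h}}\,\frac{J^{1/\alpha}}{\log n}
\le C\,\tau^{1-1/\alpha}\longrightarrow0 .
\]
The last inequality uses $J^{1/\alpha}=\tau^{-2/\alpha}\log n$ and $3+\frac hd+\frac d{2h}\le1+\frac1\alpha$. Proposition~\ref{prop:device} applies.
\end{proof}

\section{Proof of Section~\ref{sec:ex}}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
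Put $q=\lceil n^{1/(d+1)}\rceil$ and $K=n/q^d\sim q$. For the CRPS, $A_k=\int\Div(\hat F_{k,x},F^*_x)\,dx$, and \eqref{eq:Abeta} gives $\E[A_{\hat k_1}]\le C/K$. W.h.p.\ every $q$-cube contains between $K/2$ and $2K$ design points, and we work on this event.

\medskip\noindent\textbf{Step 1: few neighbours are selected.}
Since $1-b\ge5/8$, w.h.p.\ every $q$-cube also contains at least $K/2$ points with $B=0$. Let $x\in[1/4,3/4]^d$ and $k>C_1K$, with $C_1$ large. Write $R=R_k(x)$ and $r=R/(12\sqrt d)\le1/12$. Lemma~\ref{lem:geo}(a) gives $k\le CK(qR)^d$, and in particular $r\ge8\sqrt d/q$.

Consider the open ball of radius $r$ centred at $x-(2r,0,\dots,0)$. Its points are at distance less than $R$ from $x$ and have first coordinate at most $x^1-r$. By Lemma~\ref{lem:geo}(a), it contains at least $cK(qr)^d\ge ck$ design points with $B=0$. Hence $\hat F_{k,x}(y)\ge c$ on the interval $[(x^1-r)/2,\,x^1/2)$, where $F^*_x(y)=0$. So $\Div(\hat F_{k,x},F^*_x)\ge cR$, and
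\[
\min_{k>C_1K}A_k\ge c\,C_1^{1/d}/K\qquad\text{w.h.p.},
\]
with $c$ independent of $C_1$. By Markov's inequality, we can fix $C_1$ such that $\PP(\hat k_1\le C_1K)\ge3/4$ for large $n$.

\medskip\noindent\textbf{Step 2: few neighbours lead to wrong decisions.}
Condition on the design, and let $k\le C_1K$. Then $R_k(x)\le C/K$ for all $x$. Let $\hat b(x)$ be the proportion of neighbours with $B=1$, and put $f(b)=b(1-b)/2$. Since the entropy is $1$-Lipschitz for $W_1$,
\begin{equation}\label{eq:bhat}
\hat e_k(x)=f(\hat b(x))+O(1/K).
\end{equation}
Put $z=K^{-1/(2\ell)}$ and $I_\pm=\{x:\pm(x^1-1+\varepsilon)\in[z/2,z]\}$. For large $n$, each strip has measure $z/2$, and $\pm(e-\lambda)\ge cz^\ell$ on $I_\pm$. The neighbours of a point in either strip have Bernoulli parameters $1/4+O(K^{-1/2})$.

For such a point and $2\le k\le C_1K$, each of the two events $\{\pm(f(\hat b)-\lambda)\ge cK^{-1/2}\}$ has probability at least $c$. To see this, note that $\sqrt k(\hat b-1/4)$ has bounded mean and variance in $[7/64,1/4]$. By the Berry--Esseen theorem, for $k$ above a constant $k_0$ it falls in each of $[1,2]$ and $[-2,-1]$ with probability at least $c$. For $2\le k\le k_0$, use the outcomes $\hat b=0$ and $\hat b=\lfloor k/2\rfloor/k$, which give $f(\hat b)=0$ and $f(\hat b)\ge1/9>\lambda$.

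By \eqref{eq:bhat}, the events $\{\hat e_k(x)\ge\lambda\}$ and $\{\hat e_k(x)\le\lambda-1/n\}$ then both have probability at least $c$ for large $n$. Apply Lemma~\ref{lem:conc} to their indicators restricted to the strips, with $D\asymp K$ and $\eta$ a small multiple of $z$. Since $D^d\eta^2\ge cK^{1-1/\ell}$, we can take a union bound over $k$. W.h.p., for all $2\le k\le C_1K$, both sets
\[
\{x\in I_-:\hat e_k(x)\ge\lambda\},\qquad\{x\in I_+:\hat e_k(x)\le\lambda-1/n\}
\]
have measure at least $cz$. A threshold $t\le\lambda$ rejects all of the first set, and a threshold $t>\lambda$ accepts all of the second. Therefore, for every $t$,
\[
\int_{I_-}(1-a_{k,t})\,dx+\int_{I_+}a_{k,t}\,dx\ge cz .
\]
This also holds for $k=1$, because then $\hat e_1=0$ and $a_{1,t}$ is constant.

Combining the two steps with \eqref{eq:excess}, we obtain $\cE(\hat\Gamma_{\hat k_1})\ge cz^{\ell+1}$ with probability at least $1/2$. Since $z^{\ell+1}\asymp n^{-(1+1/\ell)/(2d+2)}$, the proof is complete.
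\end{proof}

\end{document}
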